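\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\sgn}{sgn}

\title{Escaping the Cooperation Ceiling in a Social Dilemma:\\
Heterogeneous Aspiration Dynamics and a Logarithmic Minority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard imitation dynamics cannot raise the long-run share of cooperators
in a well-mixed linear public goods game above one half. Aspiration dynamics, in
which players revise one at a time by comparing their own payoff with a target,
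is known to pass this ceiling when the return is so high that cooperation is
dominant. We show that it can also do so when defection is strictly dominant,
and that very few players are needed to bring this about. Fix the return, and
take any \(n\) aspiration players with bounded contributions and bounded
positive choice intensities. We construct \(3\log_2 n+O(1)\) further aspiration
players, each with a specially chosen contribution, aspiration and choice
intensity, whose presence makes all \(n\) cooperate simultaneously with
steady-state probability above \(1-2^{-n}\), provided that mutation is absent or
sufficiently rare. The logarithmic order is optimal: if the \(n\) players share
one update rule, then \((\frac12-\varepsilon)\log_2 n\) further aspiration
players cannot lift their cooperation above \(\frac12+o(1)\), however much they
contribute. This rests on a general bound. In every \(N\)-player two-action game
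in which defection is dominant and cooperation never harms others, aspiration
dynamics gives universal defection a probability of at least \((N+2)^{-2^N}\).
Our construction shows that doubly exponential decay does occur.
\end{abstract}

\section{Introduction}

In the linear public goods game each of \(N\) players may pay into a common
pool, which is multiplied by a return \(r\) and shared equally. For \(1<r<N\)
every contribution benefits the group and costs the contributor. This is the
basic model of collective action, including collective action among
unequals~\cite{hauser}. When the population is well mixed and players have no
memory, none of the usual supports for cooperation is present, and the outcome
is left to the rule by which players revise their actions.

Foster, Knight and Krapohl~\cite{ceiling} divide such rules into
\emph{extrinsic} dynamics, in which players copy successful peers, and
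\emph{intrinsic} dynamics, in which they consult only their own payoffs. They
prove that a wide class of extrinsic dynamics, including the Moran process and
Fermi imitation, obeys the ceiling \(p_C\le\frac12\) on the long-run proportion
of cooperators. They also show that two intrinsic dynamics, introspection and
aspiration, can exceed it. Every escape that they find has \(r>N\), where
contributing is individually profitable. This leaves the question of whether an
intrinsic dynamic can sustain cooperation when there is a dilemma to be solved.

For introspection dynamics the answer is no. Its steady state in this game is a
product measure~\cite{couto}, and under unbiased mutation each player cooperates
at most half of the time when \(r<N\), even with personal choice
intensities~\cite{additive}. The evidence on aspiration dynamics has pointed the
same way. Du et al.~\cite{du} show under weak selection that cooperation is not
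the more abundant action in a homogeneous population, and find the same
numerically under strong selection. Under weak selection, personal aspirations
do not change which action is favoured~\cite{zhou2021}. For populations made up
of a few large classes with different update functions, Zhou et
al.~\cite{zhou2018} find that cooperation is close to the weighted average of
its levels in the corresponding homogeneous populations, which suggests that a
small minority has a small effect. In the sweep of~\cite{ceiling}, with a common
aspiration and choice intensity, no parameter set with \(r<N\) crosses the
ceiling.

Positive results have drawn on other ingredients. These include simultaneous
revision with evolving aspirations~\cite{karandikar}, internal states that
record past play~\cite{marden}, aspirations that depend on the action in
use~\cite{zhou2021}, and zealots committed to cooperation~\cite{masuda}. We use
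none of them. Our players revise one at a time, have fixed aspirations, treat
the two actions alike, and see only their own current payoff. They differ in
their contributions, aspirations and choice intensities.

This paper has three main results. First, for a fixed return, any \(n\)
aspiration players with bounded contributions and bounded positive choice
intensities can be brought to almost certain full cooperation by adding
\(3\log_2n+O(1)\) suitably chosen aspiration players, when mutation is absent or
sufficiently rare (Theorem~\ref{thm:escape}). In particular,
\(p_C=1-O(\log N/N)\) is attainable in games where imitation and introspection
are held to \(\frac12\). Second, in any two-action game in which defection is
dominant and cooperation never harms others, universal defection has a
steady-state probability bounded below in terms of \(N\) alone, and the best such
bound is doubly exponentially small (Theorem~\ref{thm:defection}). Third, if the
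\(n\) players share an update rule, then about \(\frac12\log_2n\) added
aspiration players are needed to lift their cooperation above \(\frac12\) by any
fixed amount (Theorem~\ref{thm:ceiling}). For such populations the size of the
smallest effective minority is therefore determined up to a constant factor.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:escape} builds the
minority and proves that it sustains cooperation. Section~\ref{sec:limits}
proves the two bounds that limit what a minority can do, and
Section~\ref{sec:conclusion} discusses what remains open.

\section{The heterogeneous aspiration model}
\label{sec:model}

We work in the framework of~\cite{ceiling}, with personal choice intensities as
in~\cite{additive}.

\subsection{The state space and the public goods game}

A state is a vector \(\ba\in\{0,1\}^N\), where \(a_i=1\) means that player \(i\)
cooperates. We identify a state with its set of cooperators, write \(|\ba|\) for
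their number, and write \(\zero\) for universal defection. A player \emph{joins}
on changing to cooperation and \emph{leaves} on changing to defection. Player
\(i\) has a contribution \(\alpha_i>0\), the total contribution is
\(\alpha(\ba)=\sum_i\alpha_ia_i\), and payoffs are
\begin{equation}
    \pi_i(\ba)=\theta\,\alpha(\ba)-\alpha_ia_i,\qquad \theta=\frac rN .
    \label{eq:payoff}
\end{equation}
We assume throughout that \(0<r<N\). Joining then costs player \(i\) the amount
\((1-\theta)\alpha_i>0\) in every state, so defection is strictly dominant.

\subsection{Aspiration dynamics and mutation}

At each step a player \(i\) is drawn uniformly at random and changes action with
probability \(f_i(\pi_i(\ba))\), where
\begin{equation}
    f_i(\pi)=\mu_i+(1-2\mu_i)\,\phi\bigl(\beta_i(\pi-A_i)\bigr),
    \qquad \phi(t)=\frac1{1+e^{t}} .
    \label{eq:rule}
\end{equation}
Here \(A_i\in\mathbb R\) is the aspiration, \(\beta_i>0\) the choice intensity,
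and \(\mu_i\in[0,\frac12]\) the action-invariant mutation probability. Allowing
personal values of \(A_i\) and \(\beta_i\) is the same as applying one rule to
players who each measure their payoff on their own affine scale. The function
\(\phi\) is decreasing and log-concave, and \(|(\ln\phi)'|\le1\). Hence
\begin{equation}
    f_i(\pi)\le f_i(\pi-h)\le e^{\beta_ih}f_i(\pi)\qquad\text{for } h\ge0 .
    \label{eq:lipschitz}
\end{equation}

The chain is irreducible. We denote its steady state by \(\rho\), and put
\(p_C=\mathbb E_\rho|\ba|/N\). The continuous-time chain in which player \(i\)
changes action at \emph{rate} \(f_i(\pi_i(\ba))\) has the same steady state, and
we use this version from now on. We shall also meet reducible chains in which
some state is accessible from every other. Such a chain has a unique steady
state. If the rates of a sequence of chains converge to its rates, then their
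steady states converge to its steady state, because every limit point satisfies
its balance equations.

\section{The intrinsic escape in a social dilemma}
\label{sec:escape}

We divide the population into \(n\) \emph{residents}, whose parameters are
given, and \(m\) \emph{newcomers}, whose parameters we choose. The newcomers will
have large contributions, so that the residents are satisfied and barely move
while any newcomer cooperates. It then suffices to make the newcomers far less
likely to be all defecting when the residents all cooperate than when they do
not. That a state can be made probable by slowing the motion through it is a
familiar idea in physics~\cite{landauer}. The difficulty here is to obtain a
factor exponential in \(n\) from about \(\log n\) players, none of whom gains
from a change to cooperation.

\subsection{Switches}

We fix \(\theta\in(0,1)\), which will be \(r/N\) for the final population, and
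put \(d=1/\theta-1>0\). All players in the construction have \(\mu_i=0\). We
describe a player by their contribution \(\alpha\), their \emph{slope}
\(b=\theta\beta\) and their \emph{threshold} \(\tau=A/\theta\). If the other
players contribute \(t\) in total, then by~\eqref{eq:payoff} and~\eqref{eq:rule}
this player
\begin{equation}
    \text{joins at rate }\ \phi\bigl(b(t-\tau)\bigr)
    \qquad\text{and leaves at rate }\ \phi\bigl(b(t-\tau-d\alpha)\bigr).
    \label{eq:rates}
\end{equation}
A group of players \emph{at input} \(s\in\mathbb R\) is the chain with
rates~\eqref{eq:rates}, where \(t\) is \(s\) plus the total contribution of the
other members of the group. Three consequences of~\eqref{eq:rates} will be used.
\begin{itemize}
    \item \emph{Shifting.} Adding \(c\) to every threshold in a group has the
    same effect as replacing the input \(s\) by \(s-c\).
    \item \emph{Dilating.} Multiplying the input, contributions and thresholds by
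    \(\lambda>0\), and dividing the slopes by \(\lambda\), changes no rate.
    \item \emph{Flattening.} Given \(\varepsilon\in(0,1)\), choose \(\tau\) so
    that \(\phi(-b\tau)=\varepsilon\). As \(b\to0\) with \(\alpha\) fixed, both
    rates tend to \(\varepsilon\), uniformly for bounded \(t\).
\end{itemize}

\begin{definition}[Switch]
    A \emph{switch} of size \(m\) is a pair \((Q^-,Q^+)\) of continuous-time
    chains on \(\{0,1\}^m\) such that:
    \begin{enumerate}
        \item In both chains, \(\zero\) is accessible from every state.
        \item For every \(\delta\in(0,1)\) there is a group of \(m\) aspiration
        players, all with contribution at least \(1/\delta\), whose transition
        rates at input \(s\) are within \(\delta\) of those of \(Q^{\sgn s}\)
        whenever \(\delta\le|s|\le1/\delta\). We call this group a
        \emph{\(\delta\)-realisation}.
    \end{enumerate}
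    We write \(\nu^\pm\) for the steady state of \(Q^\pm\), put
    \(Z^\pm=1/\nu^\pm(\zero)\), and call \(R=Z^+/Z^-\) the \emph{gain}.
\end{definition}

The gain measures how strongly a switch can reweight the states of other
players, as the next lemma shows.

\begin{lemma}[Pausing]\label{lem:pause}
    Take a switch, an irreducible chain on a finite set \(X\) with steady state
    \(\rho^0\), and a map \(\sigma\colon X\to\{-,+\}\). Let \(\by\) move
    according to \(Q^{\sigma(\bx)}\), and let \(\bx\in X\) move at its own rates
    when \(\by=\zero\) and not at all otherwise. Then the unique steady state of
    \((\bx,\by)\) is proportional to
    \(\rho^0(\bx)\,Z^{\sigma(\bx)}\,\nu^{\sigma(\bx)}(\by)\).
\end{lemma}

\begin{proof}
    For each \(\bx\) this measure is a multiple of \(\nu^{\sigma(\bx)}\), so the
    moves of \(\by\) are balanced. On \(\{\by=\zero\}\) it equals \(\rho^0\), so
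    the moves of \(\bx\) are balanced. Every state \((\bx,\zero)\) is accessible
    from all states, which gives uniqueness.
\end{proof}

We also need the standard averaging principle for chains with two time scales,
which goes back to Simon and Ando~\cite{simon}. The form that we use has a short
proof.

\begin{lemma}[Averaging]\label{lem:average}
    Consider a finite chain with states \((\bx,\by)\). For each \(\bx\), let
    \(\by\) move according to a chain with a unique steady state \(\nu_\bx\). Let
    \(\bx\) move to \(\bx'\) at rate \(\varepsilon g(\bx,\bx',\by)\). Suppose
    that the averaged rates \(\sum_\by\nu_\bx(\by)g(\bx,\bx',\by)\) define an
    irreducible chain with steady state \(p\). Then, as \(\varepsilon\to0\), the
    steady state of \((\bx,\by)\) tends to \(p(\bx)\nu_\bx(\by)\).
\end{lemma}

\begin{proof}
    Any limit point is stationary for \(\varepsilon=0\), so it has the form
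    \(p'(\bx)\nu_\bx(\by)\). Sum the balance equations over \(\by\), which
    cancels the moves of \(\by\), and divide by \(\varepsilon\). In the limit we
    obtain the balance equations of the averaged chain for \(p'\). Thus
    \(p'=p\).
\end{proof}

\subsection{Extending a switch}

Let \((Q^-,Q^+)\) be a switch with state \(\by\). We add finitely many players,
with positive contributions and joint state \(\bx\), each of one of three kinds.
\begin{itemize}
    \item A \emph{regular} player has a slope and a threshold. When
    \(\by=\zero\) they move at the rates~\eqref{eq:rates}, with \(t\) the total
    contribution of the other added players. When \(\by\ne\zero\) they do not
    move.
    \item A \emph{gated} player changes action at a given rate in \((0,1)\) when
    \(\by=\zero\), and does not move when \(\by\ne\zero\).
    \item A \emph{free} player changes action at a given rate in \((0,1)\) in
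    every state.
\end{itemize}
We also fix a \emph{level} \(c\). For \(\sigma\in\{-,+\}\), let
\(\widehat Q^\sigma\) be the chain in which \(\bx\) moves as above and \(\by\)
moves according to
\[
    Q^-\ \text{ if }\alpha(\bx)<c,\qquad
    Q^\sigma\ \text{ if }\alpha(\bx)=c,\qquad
    Q^+\ \text{ if }\alpha(\bx)>c .
\]

\begin{lemma}[Extension]\label{lem:extend}
    The pair \((\widehat Q^-,\widehat Q^+)\) is a switch.
\end{lemma}

\begin{proof}
    From any state, \(\by\) can reach \(\zero\) while \(\bx\) stays fixed, and
    the added players can then leave one by one. This gives condition (1). For
    condition (2), fix \(\delta\in(0,1)\). The order of the following choices
    matters.

    First, flatten to replace each gated player by an aspiration player whose
    rates are within \(\delta\) of the given rate whenever \(\by=\zero\) and
    \(|s|\le1\). Choose \(\eta\in(0,1)\) smaller than every added contribution
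    and than half of every non-zero value of \(|\alpha(\bx)-c|\). Take it also so
    small that an input \(|s|\le\eta\) changes the rates of the regular players
    at \(\by=\zero\) by at most \(\delta\). We consider inputs with
    \(\delta^2\eta\le|s|\le\eta\).

    Second, take a \(\delta'\)-realisation of \((Q^-,Q^+)\) and add \(c\) to its
    thresholds. It now behaves as at input \(s+\alpha(\bx)-c\). This number has
    the sign of \(\alpha(\bx)-c\) if \(\alpha(\bx)\ne c\), and the sign of \(s\)
    otherwise. Its modulus is at least \(\delta^2\eta\) and is bounded
    independently of \(\delta'\). For small \(\delta'\), the rates of \(\by\) are
    therefore within \(\delta\) of those in \(\widehat Q^{\sgn s}\). Moreover,
    when \(\by\ne\zero\) each regular or gated player has \(t\ge1/\delta'-1\).
    Their parameters are already fixed, so for small \(\delta'\) their rates in
    these states are at most \(\delta\). Fix such a \(\delta'\).

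    Third, all contributions are now fixed, so \(t\) is bounded over all states.
    Flatten to replace each free player by an aspiration player whose rates are
    always within \(\delta\) of the given rate.

    Finally, dilate by \(1/(\delta\eta)\). The range of inputs becomes
    \(\delta\le|s|\le1/\delta\), and every contribution becomes at least
    \(1/\delta\).
\end{proof}

\subsection{Building a large gain}

The simplest response of an aspiration player to the generosity of others is to
stop contributing, which gives a gain below one. We begin by reversing this
response.

\begin{lemma}[Reversal]\label{lem:base}
    There is a switch of size \(40\) with gain greater than \(72/5\).
\end{lemma}

\begin{proof}
    Take \(31\) players with contributions \(L,L^2,\dots,L^{31}\), slope \(L\)
    and threshold \(0\). As \(L\to\infty\), each rate in~\eqref{eq:rates} tends
    to \(0\) or \(1\), uniformly for \(\delta\le|s|\le1/\delta\). In the limit a
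    player can join exactly when \(s<0\) and nobody cooperates, and can leave
    exactly when nobody with a larger contribution cooperates. The limiting
    chains therefore form a switch. The steady state of \(Q^-\) is uniform on
    \(\zero\) and the \(31\) states with one cooperator, while \(\zero\) is
    absorbing for \(Q^+\). Thus \(Z^-=32\) and \(Z^+=1\).

    Extend this switch at level \(c=1\) by one free player with contribution
    \(1\), and eight gated players with contribution \(2\) and a common rate.
    Then \(\by\) follows \(Q^-\) if no added player cooperates, \(Q^\sigma\) if
    only the free player does, and \(Q^+\) otherwise. We let the rate of the
    gated players tend to zero, and then the rate of the free player, applying
    Lemma~\ref{lem:average} each time.

    In the limit the free player cooperates half of the time. The conditional
    probability that \(\by=\zero\) is
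    \[
        h=\frac12\Bigl(\frac1{32}+\frac1{Z^\sigma}\Bigr)
    \]
    if all gated players defect, and is \(1\) in each of their other \(255\)
    states. In the averaged chain every gated player changes action at a rate
    equal to this probability. By detailed balance the states of the gated
    players have weights \(1/h,1,\dots,1\), so they all defect with probability
    \(1/(1+255h)\). Given this, all other players defect with probability
    \(\frac12\cdot\frac1{32}\). Hence
    \[
        \widehat Z^\sigma\longrightarrow64(1+255h)
        =64+255\Bigl(1+\frac{32}{Z^\sigma}\Bigr),
    \]
    which is \(574\) for \(\sigma=-\) and \(8479\) for \(\sigma=+\). As
    \(8479/574>72/5\), suitable positive rates give the required gain.
\end{proof}

The next lemma is the centre of the construction. Its closest precedent is the
nested hysteresis of Owen and Horowitz~\cite{owen}, in which each slower binding
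site of a molecule doubles an exponent of sensitivity. There, binding and
unbinding may be allowed in different states at will. Here, joining and leaving
are governed by one decreasing function, leaving is always the faster of the two
given the actions of the others, and players interact only through the total
contribution.

\begin{lemma}[Squaring]\label{lem:square}
    If there is a switch of size \(m\) and gain \(R\), then there is a switch of
    size \(m+3\) and gain greater than \(R^2/12\).
\end{lemma}

\begin{proof}
    Extend the switch at level \(c=2\) by three players:
    \begin{itemize}
        \item player 1 is regular, with contribution \(2\), threshold
        \(\frac12\) and slope \(b\);
        \item player 2 is free, with contribution \(1\) and rate
        \(\varepsilon_2\);
        \item player 3 is gated, with contribution \(2\) and rate
        \(\varepsilon_3\).
    \end{itemize}
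    Fix \(\sigma\), and put \(\zeta=Z^\sigma/Z^-\in\{1,R\}\). We compute
    \(\widehat Z^\sigma\) in the iterated limit in which first
    \(\varepsilon_3\to0\), then \(\varepsilon_2\to0\), and then \(b\to\infty\).

    With \(x_2\) and \(x_3\) held fixed, the pair \((x_1,\by)\) is a chain of the
    kind in Lemma~\ref{lem:pause}. Writing \(t=x_2+2x_3\), the odds
    \(\rho^0(1)/\rho^0(0)\) of player 1 are
    \[
        \omega=\frac{1+e^{b(t-1/2-2d)}}{1+e^{b(t-1/2)}} .
    \]
    As \(b\to\infty\), we have \(\omega\to1\) if \(t=0\), and
    \(\omega\le e^{-b/2}+e^{-2bd}\to0\) if \(t\ge1\). Lemma~\ref{lem:pause} then
    gives the last column of the following table.
    \begin{center}
    \begin{tabular}{ccccc}
        \hline
        \((x_2,x_3)\) & chain if \(x_1=0\) & chain if \(x_1=1\) &
        limit of \(\omega\) & limit of \(Z^-\,\mathbb P(\by=\zero)\)\\
        \hline
        \((0,0)\) & \(Q^-\) & \(Q^\sigma\) & \(1\) & \(2/(1+\zeta)\)\\
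        \((1,0)\) & \(Q^-\) & \(Q^+\) & \(0\) & \(1\)\\
        \((0,1)\) & \(Q^\sigma\) & \(Q^+\) & \(0\) & \(1/\zeta\)\\
        \((1,1)\) & \(Q^+\) & \(Q^+\) & \(0\) & \(1/R\)\\
        \hline
    \end{tabular}
    \end{center}
    In the first row it also gives
    \(\mathbb P(x_1=0,\ \by=\zero)\to1/(Z^-(1+\zeta))\).

    Now apply Lemma~\ref{lem:average} to players 2 and 3. Given \(x_3\), the
    action \(x_2\) is uniform. The averaged rates at which player 3 joins and
    leaves therefore tend to
    \[
        h_0=\frac1{2Z^-}\Bigl(\frac2{1+\zeta}+1\Bigr)
        \qquad\text{and}\qquad
        h_1=\frac1{2Z^-}\Bigl(\frac1\zeta+\frac1R\Bigr),
    \]
    and \(\mathbb P(x_3=0)\to h_1/(h_0+h_1)\). Multiplying the three conditional
    probabilities, we obtain
    \[
        \widehat Z^\sigma\longrightarrow
        \Bigl(1+\frac{h_0}{h_1}\Bigr)\cdot2\cdot Z^-(1+\zeta)
        =2Z^-\Bigl[\,1+\zeta+\frac{(3+\zeta)\zeta R}{\zeta+R}\Bigr].
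    \]
    For \(\zeta=1\) the bracket is \(2+4R/(1+R)<6\). For \(\zeta=R\) it is
    \(1+R+R(3+R)/2>R^2/2\). The limiting gain exceeds \(R^2/12\), and so does the
    gain for suitable finite \(b\) and positive \(\varepsilon_2,\varepsilon_3\).
\end{proof}

The proof uses the old switch twice. When \(\sigma=+\), player 1 turns it on,
which gives one factor of order \(R\). For half of the time player 2 drives
player 1 out and the switch is off, so player 3 can join. Once player 3 has
joined, the switch stays on whatever the others do and holds player 3 in place,
which gives the second factor.

\begin{lemma}\label{lem:gain}
    For every \(\theta\in(0,1)\) and every integer \(\ell\ge0\), there is a
    switch of size \(46+3\ell\) with gain greater than \(2^{2^\ell}\).
\end{lemma}

\begin{proof}
    The switch of Lemma~\ref{lem:base} has \(R/12>6/5\), and each application of
    Lemma~\ref{lem:square} at least squares \(R/12\). Apply it \(\ell+2\) times,
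    and note that \((6/5)^4>2\).
\end{proof}

\subsection{The logarithmic escape}

Let \(\alpha_{\max}\) and \(\beta_{\max}\) be the largest contribution and the
largest choice intensity among the residents, and put
\begin{equation}
    B=(r+1)\,\alpha_{\max}\,\beta_{\max}.
    \label{eq:B}
\end{equation}

\begin{framed}
\begin{theorem}[Logarithmic Escape]\label{thm:escape}
    Take \(n\) residents with arbitrary aspirations, arbitrary positive
    contributions and choice intensities, and no mutation. Let \(\ell\) be an
    integer with \(2^\ell\ge2n(1+B)\), put \(m=46+3\ell\), and suppose that
    \(0<r<N=n+m\).

    Then one can choose contributions, aspirations and choice intensities for
    \(m\) newcomers without mutation such that, under aspiration dynamics in the
    \(N\)-player public goods game,
    \[
        \rho(\text{all \(n\) residents cooperate})>1-2^{-n}.
    \]
    The inequality persists under all sufficiently small changes to the
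    parameters, including sufficiently small positive mutation probabilities.
\end{theorem}
\end{framed}

\begin{proof}
    Put \(\theta=r/N\). Let \(\rho^0\) be the steady state of the residents when
    the newcomers are held at \(\zero\), and let \(q\) be the probability under
    \(\rho^0\) that they all cooperate.

    \medskip
    \noindent\textit{Step 1: \(q\ge2^{-n(1+2B)}\).}

    When the newcomers defect, every resident's payoff lies in
    \([-\alpha_{\max},r\alpha_{\max}]\). By~\eqref{eq:lipschitz}, all rates of
    resident \(i\) lie in \([g_i,e^Bg_i]\) for some \(g_i>0\). We may therefore
    construct the chain so that each resident \(i\) has two Poisson clocks, of
    rates \(g_i\) and \(e^Bg_i\), with all clocks independent, such that \(i\)
    cooperates just after every ring of the first and can leave only at a ring of
    the second. Resident \(i\) may also join at other times. If the more recent
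    ring came from the first clock, then \(i\) is cooperating. Hence
    \(q\ge(1+e^B)^{-n}\ge2^{-n(1+2B)}\).

    \medskip
    \noindent\textit{Step 2: attaching a switch.}

    By Lemma~\ref{lem:gain} there is a switch of size \(m\) with gain
    \(R>2^{2n(1+B)}\), so that \(qR>2^n\). Let \(c\) be the sum of the residents'
    contributions less half of the smallest one. Take the newcomers to be a
    \(\delta\)-realisation of the switch, with \(c\) added to its thresholds. If
    the residents are in state \(\ba\), the newcomers behave as at input
    \(\alpha(\ba)-c\). This is positive when all residents cooperate and negative
    otherwise.

    Let \(\delta\to0\). The rates of the newcomers tend to those of \(Q^+\) or
    \(Q^-\) accordingly. The rates of the residents tend to zero in every state
    in which a newcomer cooperates, since that newcomer contributes at least
    \(1/\delta\). The limiting chain is that of Lemma~\ref{lem:pause}, so the
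    probability that some resident defects tends to
    \[
        \frac{(1-q)Z^-}{qZ^++(1-q)Z^-}\le\frac1{qR}<2^{-n}.
    \]
    A sufficiently small \(\delta\) gives the result. The last assertion follows
    from the continuity of \(\rho\) in the parameters.
\end{proof}

For a fixed return and bounded \(\alpha_{\max}\beta_{\max}\), the theorem uses
\(3\log_2n+O(1)\) newcomers. For example, a million residents with
\(\alpha_i=\beta_i=1\) and \(r=2\) have \(B=3\). We may then take \(\ell=23\), so
\(115\) newcomers suffice, whatever the residents' aspirations. The theorem also
separates aspiration dynamics from the other three dynamics of~\cite{ceiling}
over the whole range in which defection is strictly dominant.

\begin{corollary}\label{cor:separation}
    For every \(N\ge100\) and every \(0<r<N\), there are contributions,
    aspirations and personal choice intensities for which aspiration dynamics,
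    with zero or sufficiently small mutation, has
    \[
        p_C\ge1-\frac{3\log_2N+56}{N}.
    \]
    In the same game the Moran process, Fermi imitation dynamics and
    introspection dynamics, with positive action-invariant mutation, have
    \(p_C\le\frac12\).
\end{corollary}

\begin{proof}
    Take \(\ell=\lceil\log_2(4N)\rceil\), so that
    \(m=46+3\ell\le3\log_2N+55<N\), and take \(n=N-m\) residents with \(B=1\). By
    Theorem~\ref{thm:escape} the expected number of defectors is at most
    \(m+n2^{-n}\le m+1\). In every state of this game each defector earns more
    than each cooperator, which gives \(p_C\le\frac12\) for the two imitation
    dynamics by the extrinsic ceiling theorem of~\cite{ceiling}. Under
    introspection, player \(i\) cooperates with probability
    \(\mu_i+(1-2\mu_i)\phi(\beta_i(1-\theta)\alpha_i)\le\frac12\)
    \cite[Theorem~1]{additive}.
\end{proof}

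\section{The limits of the escape}
\label{sec:limits}

A single wealthy newcomer who contributed exactly when all residents did would
have the same effect as our switch. We now show that aspiration players cannot
play this part in small numbers. In this section an \emph{aspiration rule} is
any non-increasing function \(f_i\colon\mathbb R\to(0,1]\), which
includes~\eqref{eq:rule} with or without mutation.

\subsection{The persistence of universal defection}

\begin{definition}[Monotone dilemma]
    A game on \(\{0,1\}^N\) is a \emph{monotone dilemma} if each payoff
    \(\pi_i(\ba)\) is non-increasing in \(a_i\) and non-decreasing in \(a_j\) for
    every \(j\ne i\).
\end{definition}

This covers the game~\eqref{eq:payoff}, as well as the prisoner's dilemma on any
network. If \(\by\subseteq\by'\) and \(j\notin\by'\), then
\(\pi_j(\by\cup\{j\})\le\pi_j(\by)\le\pi_j(\by')\). Under any aspiration rules,
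the transition rates \(Q\) therefore satisfy
\begin{equation}
    Q(\by\cup\{j\},\,\by)\ \ge\ Q(\by',\,\by'\cup\{j\})
    \qquad\text{whenever }\by\subseteq\by'\text{ and }j\notin\by'.
    \label{eq:monotone}
\end{equation}
The same holds for any subset of the players when the rest are held fixed.

We use the Markov chain tree theorem~\cite[Chapter~6]{freidlin}, the usual tool
in the study of stochastic stability~\cite{young}. A \emph{tree rooted at}
\(\by\) gives every other state one outgoing transition, in such a way that every
state leads to \(\by\). Its weight is the product of the rates of these
transitions. The theorem states that, for a finite irreducible chain, the
steady-state probability of \(\by\) is proportional to the total weight of the
trees rooted at \(\by\).

\begin{lemma}[Return]\label{lem:return}
    Take a chain on \(\{0,1\}^m\) whose transitions are the single joins and
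    leaves, with positive rates satisfying~\eqref{eq:monotone}. Fix a state
    \(\bz\), and add transitions from the other states to \(\bz\) at arbitrary
    non-negative rates. Then the steady state gives probability at least
    \(1/\Gamma\) to the subsets of \(\bz\), where \(\Gamma=(m+2)^{2^m}\).
\end{lemma}

\begin{proof}
    Write \(Q\) for the rates after the addition. Let \(V(\by)\) be the largest
    weight of a tree rooted at \(\by\), and call \(\by\) \emph{heavy} if it
    maximises \(V\). Each state has at most \(m+1\) outgoing transitions, so
    there are at most \(\Gamma\) rooted trees in all. By the tree theorem, each
    heavy state has probability at least \(1/\Gamma\). It suffices to find a
    heavy subset of \(\bz\).

    Suppose that there is none. Then every heavy state \(\bh\) is non-empty, and
    we may define
    \[
        \lambda(\bh)=\max_{j\in\bh}Q(\bh,\bh\setminus\{j\}).
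    \]

    \noindent\textit{Step 1: if \(\bh\) is heavy and \(Q(\bh,\bg)=\lambda>0\),
    then a walk with all rates greater than \(\lambda\) leads from \(\bg\) to a
    heavy state.}

    The walk may be empty. Take a tree of weight \(V(\bh)\) rooted at \(\bh\),
    and follow it from \(\bg\) to the first heavy state. Let \(\by\to\by'\) be a
    step of this walk. Deleting this step from the tree and adding
    \(\bh\to\bg\) gives a tree rooted at \(\by\). Hence
    \(V(\by)\,Q(\by,\by')\ge V(\bh)\,\lambda\). As \(V(\by)<V(\bh)\), we get
    \(Q(\by,\by')>\lambda\).

    \medskip
    \noindent\textit{Step 2: if a walk with all rates greater than \(\lambda\)
    leads from \(\bg\) to a heavy state \(\bh\not\subseteq\bg\), then
    \(\lambda(\bh)>\lambda\).}

    Consider the first step that arrives at a superset of \(\bh\). It does not
    end at \(\bz\), since \(\bh\not\subseteq\bz\). It is therefore a join by some
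    \(j\in\bh\), at its original rate, from a state containing
    \(\bh\setminus\{j\}\). By~\eqref{eq:monotone}, \(Q(\bh,\bh\setminus\{j\})\) is
    at least the rate of this step.

    \medskip
    \noindent\textit{Step 3: from every heavy state \(\bh\), a walk with all
    rates at least \(\lambda(\bh)\) leads to a heavy proper subset of \(\bh\).}

    Otherwise, take a counterexample \(\bh\) for which \(\lambda=\lambda(\bh)\)
    is largest, and let \(\bg=\bh\setminus\{j\}\) satisfy
    \(Q(\bh,\bg)=\lambda\). By Step 1, some heavy states can be reached from
    \(\bg\) by walks with all rates greater than \(\lambda\). Let \(\bh'\) be
    minimal among them under inclusion. If \(\bh'\not\subseteq\bg\), then
    \(\lambda(\bh')>\lambda\) by Step 2. In that case \(\bh'\) is not a
    counterexample, so the walk can be continued, with rates greater than
    \(\lambda\), to a heavy proper subset of \(\bh'\). This contradicts
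    minimality. Thus \(\bh'\subseteq\bg\), and the walk from \(\bh\) through
    \(\bg\) to \(\bh'\) shows that \(\bh\) is not a counterexample.

    \medskip
    Applying Step 3 to a minimal heavy state gives a contradiction.
\end{proof}

\begin{framed}
\begin{theorem}[Persistence of Defection]\label{thm:defection}
    In every \(N\)-player monotone dilemma, under arbitrary aspiration rules,
    \[
        \rho(\zero)\ge(N+2)^{-2^N}.
    \]
    Conversely, for every \(N=46+3\ell\) with \(\ell\ge0\) an integer and every
    \(0<r<N\), there is a public goods game, with rules of the
    form~\eqref{eq:rule}, in which \(\rho(\zero)<2^{-2^\ell}\).
\end{theorem}
\end{framed}

\begin{proof}
    The first claim is Lemma~\ref{lem:return} with \(\bz=\zero\) and no added
    transitions. For the second, let the population be a \(\delta\)-realisation
    of the switch in Lemma~\ref{lem:gain}, with \(1\) subtracted from its
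    thresholds. As \(\delta\to0\), we have
    \(\rho(\zero)\to1/Z^+\le1/R<2^{-2^\ell}\).
\end{proof}

The lower bound involves neither the payoffs nor the rules. For fixed \(N\),
universal defection is therefore stochastically stable in every limit of rare
mutation or high choice intensity. The escape in Theorem~\ref{thm:escape} comes
from ratios of probabilities that stay bounded in such limits but grow very
quickly with the number of players.

\subsection{The ceiling for small minorities}

Theorem~\ref{thm:defection} bounds the gain of a switch. However, newcomers need
not act as a switch: they might let the residents move and try to preserve each
step towards cooperation. The next theorem covers every possibility. Its
residents are the population studied in~\cite{ceiling}, with unequal
contributions and a common rule.

\begin{framed}
\begin{theorem}[Minority Ceiling]\label{thm:ceiling}
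    Take \(n\ge2\) residents with arbitrary contributions and a common rule
    \(f\) of the form~\eqref{eq:rule}. Add \(m\) newcomers with arbitrary
    contributions and arbitrary aspiration rules, and let \(0<r<N=n+m\). Then the
    mean proportion of cooperators among the residents satisfies
    \[
        p_C^{\mathrm{res}}\le\frac12+2^m\sqrt{\frac{B+4\ln N+3}{2n}},
    \]
    with \(B\) as in~\eqref{eq:B}. If the residents also have equal contributions
    and no mutation, then \(B\) may be replaced by \(0\).
\end{theorem}
\end{framed}

\begin{proof}
    Write a state as \((\ba,\by)\), with \(\ba\) for the residents and \(\by\)
    for the newcomers. The newcomers add \(W(\by)=\theta\alpha(\by)\) to each
    resident's payoff. We argue by induction over the values of \(W\). Fix one
    such value \(w\), and put
    \[
        L=\{\by:W(\by)<w\},\qquad H=\{\by:W(\by)\ge w\},\qquad
        K_0=\lceil n/2\rceil,\qquad \Gamma=(m+2)^{2^m}.
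    \]

    \noindent\textit{Step 1: the rates of the residents.}

    We choose numbers \(F_K>0\), for \(K_0\le K\le n\), such that:
    \begin{enumerate}
        \item[(i)] if \(|\ba|\ge K\) and \(\by\in H\), every resident moves at
        rate at most \(F_K\);
        \item[(ii)] if \(|\ba|=K\) and \(W(\by)=w\), every cooperating resident
        moves at rate at least \(e^{-B}F_K\);
        \item[(iii)] if \(K>K_0\), \(|\ba|=K-1\) and \(\by\in H\), the rate of any
        defecting resident is at most \(F_K/F_{K-1}\) times that of any
        cooperating resident.
    \end{enumerate}
    In general we take \(F_K=f(w-\alpha_{\max})\) for all \(K\). Then (i) is
    immediate, (ii) follows from~\eqref{eq:lipschitz} because the payoff is at
    most \(w+r\alpha_{\max}\), and (iii) holds because defectors earn more than
    cooperators.

    For equal contributions \(\alpha\) and no mutation, we take
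    \(F_K=f(w+\theta\alpha K-\alpha)\). Then (i) holds, and (ii) holds with \(0\)
    in place of \(B\). The ratio of rates in (iii) is \(f(t)/f(t-\alpha)\) for
    some \(t\ge t_0=w+\theta\alpha(K-1)\). By log-concavity it is at most
    \(f(t_0)/f(t_0-\alpha)\le F_K/F_{K-1}\). The rest of the proof uses \(B\)
    only through (ii).

    \medskip
    \noindent\textit{Step 2: a flux inequality.}

    The flux of a transition is its rate times the steady-state probability of
    its starting state. Let \(U_K\) and \(D_K\) be the total fluxes of resident
    joins and resident leaves from the states with \(|\ba|=K\) and \(\by\in H\).
    We claim that, for \(K>K_0\),
    \begin{equation}
        D_K\le U_{K-1}+nF_K\Gamma\,\rho(|\ba|\ge K,\ \by\in L).
        \label{eq:flux}
    \end{equation}

    Let \(\kappa(\ba,\by)\) be the total rate of resident moves, and let
    \(J(\ba,\bz)\) be the flux of resident moves into \((\ba,\bz)\). Let
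    \(G_\ba(\bz,\by)\) be the expected time spent in \((\ba,\by)\) before the next
    resident move, starting from \((\ba,\bz)\). Decomposing time according to the
    most recent resident move, and noting that the next one occurs almost surely,
    we have
    \begin{equation}
        \rho(\ba,\by)=\sum_\bz J(\ba,\bz)\,G_\ba(\bz,\by),
        \qquad \sum_\by G_\ba(\bz,\by)\,\kappa(\ba,\by)=1 .
        \label{eq:green}
    \end{equation}
    The vector \(G_\ba(\bz,\cdot)\) is proportional to the steady state of the
    newcomers' chain with \(\ba\) held fixed and with transitions to \(\bz\)
    added at rates \(\kappa(\ba,\cdot)\). If \(\bz\in L\), then all subsets of
    \(\bz\) lie in \(L\), and Lemma~\ref{lem:return} gives
    \begin{equation}
        \sum_\by G_\ba(\bz,\by)\le\Gamma\sum_{\by\in L}G_\ba(\bz,\by).
        \label{eq:return}
    \end{equation}

    The flux of all resident moves from states with \(|\ba|\ge K\) and
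    \(\by\in H\) is
    \[
        \Phi=\sum_{|\ba|\ge K}\ \sum_\bz J(\ba,\bz)
        \sum_{\by\in H}G_\ba(\bz,\by)\,\kappa(\ba,\by).
    \]
    For \(\bz\in H\) we bound the innermost sum by \(1\). These terms then total
    at most the flux of resident moves that end in a state with \(|\ba|\ge K\)
    and newcomers in \(H\), which is \(\Phi-D_K+U_{K-1}\). For \(\bz\in L\), the
    innermost sum is at most \(nF_K\Gamma\sum_{\by\in L}G_\ba(\bz,\by)\), by (i)
    and~\eqref{eq:return}. By~\eqref{eq:green}, these terms total at most
    \(nF_K\Gamma\rho(|\ba|\ge K,\by\in L)\). Cancelling \(\Phi\)
    proves~\eqref{eq:flux}.

    \medskip
    \noindent\textit{Step 3: the induction.}

    Put \(\gamma_K=\binom nK/\binom n{K_0}\), which is non-increasing for
    \(K\ge K_0\). Suppose that
    \[
        \rho(|\ba|\ge K,\ W<w)\le C\gamma_K\qquad\text{for all }K_0\le K\le n .
    \]
    For the least value of \(W\) this holds with \(C=0\). Put
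    \(E_K=D_K/(KF_K)\). By (i) we have \(E_{K_0}\le1\), and by (iii) we have
    \(U_{K-1}\le(n-K+1)F_KE_{K-1}\) for \(K>K_0\). Dividing~\eqref{eq:flux} by
    \(KF_K\) and using \(n/K\le2\) gives
    \[
        E_K\le\frac{n-K+1}{K}E_{K-1}+2\Gamma C\gamma_K,
        \qquad\text{that is,}\qquad
        \frac{E_K}{\gamma_K}\le\frac{E_{K-1}}{\gamma_{K-1}}+2\Gamma C .
    \]
    Hence \(E_K\le(1+n\Gamma C)\gamma_K\). By (ii),
    \(\rho(|\ba|=K,\ W=w)\le e^BE_K\). Summing over at most \(n\) values of
    \(|\ba|\), we obtain
    \[
        \rho(|\ba|\ge K,\ W\le w)\le C'\gamma_K,
        \qquad C'=C+ne^B(1+n\Gamma C).
    \]
    Here \(1+C'\le2n^2\Gamma e^B(1+C)\). As \(W\) takes at most \(2^m\) values,
    \begin{equation}
        \rho(|\ba|\ge K)\le\bigl(2n^2\Gamma e^B\bigr)^{2^m}\gamma_K
        \qquad\text{for all }K_0\le K\le n .
        \label{eq:tail}
    \end{equation}

    \noindent\textit{Step 4: the mean.}

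    We have \(\binom n{K_0}\ge2^n/(n+1)\), and Hoeffding's
    inequality~\cite{hoeffding} gives \(\binom nK\le2^ne^{-2(K-n/2)^2/n}\). Put
    \(X=\max(|\ba|-n/2,0)\) and
    \[
        \Lambda=\ln(n+1)+2^m\bigl(B+\ln(2n^2)\bigr)+4^m\ln(m+2).
    \]
    By~\eqref{eq:tail}, \(\rho(2X^2/n\ge s)\le e^{\Lambda-s}\) for all \(s>0\).
    Integrating gives \(\mathbb E_\rho[2X^2/n]\le\Lambda+1\), and so
    \[
        p_C^{\mathrm{res}}-\frac12\le\frac{\mathbb E_\rho X}{n}
        \le\sqrt{\frac{\Lambda+1}{2n}} .
    \]
    Finally, \(n+1\le2n\) and \(m+2\le N\) give
    \(\Lambda+1\le4^m(B+4\ln N+3)\).
\end{proof}

Together with Theorem~\ref{thm:escape}, this determines how the required
minority grows with the population.

\begin{corollary}\label{cor:threshold}
    Fix \(r>0\), \(\beta>0\), a bound on the residents' contributions, and a
    target \(p\in(\frac12,1)\). Take \(n\) residents with choice intensity
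    \(\beta\), a common aspiration and no mutation. Let \(m^*\) be the least
    number of newcomers with freely chosen contributions and rules of the
    form~\eqref{eq:rule} for which \(p_C^{\mathrm{res}}\ge p\). Then, as
    \(n\to\infty\),
    \[
        \tfrac12\log_2n-\tfrac12\log_2\ln n-O(1)\ \le\ m^*\ \le\ 3\log_2n+O(1).
    \]
\end{corollary}

\begin{proof}
    The quantity \(B\) is bounded, so the upper bound is
    Theorem~\ref{thm:escape}. It gives \(n+m^*\le2n\) for large \(n\), and
    Theorem~\ref{thm:ceiling} then gives
    \(2^{m^*}\ge(p-\frac12)\sqrt{2n/(B+4\ln(2n)+3)}\).
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The intrinsic escape from the cooperation ceiling does not require the dilemma
to be removed. With personal aspirations and choice intensities, and with
sufficiently rare mutation, aspiration dynamics can sustain almost full
cooperation in a large well-mixed linear public goods game at any return
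\(0<r<N\). For a fixed return and residents with bounded contributions and choice
intensities, a logarithmic number of newcomers suffices. If those residents share
a rule, a logarithmic number is also necessary. Both facts come from the same
source: a group of aspiration players cannot prevent its own return to universal
defection, but it can make that state doubly exponentially rare.

The escape is an existence result about the steady state. The newcomers have
very large contributions and widely separated rates of revision, and we have not
estimated how much mutation they tolerate. We also give no bound on the time
taken to approach the steady state, since in our construction the residents must
reach full cooperation by chance before the newcomers preserve it.

Several questions remain. The free and gated players in our construction need
different choice intensities, and we do not know how large the minority must be
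if all players share a single \(\beta\), as in the sweep of~\cite{ceiling}. It
would also be useful to know how its size depends on a cap on contributions.
Finally, Corollary~\ref{cor:threshold} places \(m^*/\log_2n\) asymptotically
between \(\frac12\) and \(3\), and it is open whether this ratio converges.

\end{document}
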